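# Limits of a priori disjunctions for knapsack sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how tight a disjunction for a 0/1 knapsack set can be when it is chosen before the objective is known. Its terms may be arbitrary polyhedra in the space of the $N$ original variables, and all bounds are for the worst case. For minimum knapsack and single-node fixed-charge sets, a constant integrality gap requires $\exp(\Omega(N^{1/10}))$ inequalities. For maximum knapsack, size polynomial in $N$ and $1/\epsilon$ cannot guarantee gap $1+\epsilon$. A polynomially large disjunction needs $N^{1-o(1)}$ terms to improve the maximum knapsack gap of 2 by a constant, whereas $N+1$ terms give $3/2$.

## 1 Introduction

One can tighten the formulation of an integer set by covering it with a few simple polytopes and passing to the convex hull of their union, which has a compact description by a theorem of Balas [1]. Bienstock and McClosky [4] used this method to obtain provably tight, polynomially large relaxations of knapsack and fixed-charge sets. Their disjunctions are built from the objective coefficients. We ask whether the method forces this dependence: *how tight can a disjunction be if it must be chosen before the objective is known?*

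A *disjunction* for a set $X\subseteq\mathbb R^N$ is a finite list of polyhedra in $\mathbb R^N$, its *terms*, whose union contains $X$. Each term is given by one or more linear inequalities with arbitrary real coefficients, an equation counting as two. The *size* is the total number of inequalities. The constructions in [3], [4] and [15] are of this kind, as are the leaves of any branch-and-cut tree that discards no feasible point.

Let $v^Z(c)$ be the optimum of $c^Tx$ over $X$. For a minimization problem, the *gap* of a disjunction is the least $\rho\ge1$ such that $v^Z(c)\le\rho\,c^Tx$ for every $c\ge0$ and every point $x$ of every term. For maximization the requirement is $c^Tx\le\rho\,v^Z(c)$. The gap is infinite if no such $\rho$ exists. By continuity, it does not change if we insist on $c>0$.

### 1.0.1 Minimum knapsack

Section 2 concerns the sets

$$\Big\{x\in\{0,1\}^N:\ \sum_{j=1}^N w_jx_j\ge b\Big\},\qquad 0<w_j\le b. \tag{1}$$

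Knowledge of the order of the costs suffices to get within a factor 2 of the optimum with a disjunction of size $O(N^2)$. Knowledge of the costs themselves gives $1+\epsilon$ with size $O(N^2)$ for fixed $\epsilon$ [4]. Pritchard [15] remarked that the enumeration which removes the dependence on the objective for packing problems has no evident covering analogue. Our main result shows that no small disjunction can supply one.

**Theorem 1.1** *There is a constant $\alpha>0$ such that, for all integers $s\ge N\ge2$, there is a set (1) for which every disjunction of size at most $s$ has gap at least*

$$\frac{\alpha\sqrt N}{(\ln s)^5}.$$

Thus polynomial size, and even quasi-polynomial size, leaves a gap of at least $N^{1/2-o(1)}$. A constant gap requires size $\exp(\Omega(N^{1/10}))$.

The closest earlier results treat a single term, that is, a formulation without additional variables. Faenza and Sanità [10] proved a superpolynomial bound for approximating maximum knapsack sets within a small constant error. Dudycz and Moldenhauer, as reported in [9], proved that a single polynomially large term cannot have constant gap for (1). The examples in [10] are solved exactly by two terms. Cornuéjols and Dubey [8] proved an exponential bound on the number of terms needed for an exact description of a different polytope, when the terms arise by branching on variables.

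Theorem 1.1 fails for general extended formulations. Bazzi, Fiorini, Huang and Svensson [2] obtain gap $2+\epsilon$ with size $(1/\epsilon)^{O(1)}N^{O(\log N)}$, independently of the objective, by approximating the knapsack-cover inequalities of [5]. Moreover, the sets in our proof have *exact* extended formulations of size $O(N^2)$. The theorem therefore cannot be derived from their extension complexity, the quantity behind the lower bounds in [6], [14], [16] and [19].

### 1.0.2 Single-node, fixed-charge sets

In Section 3 we turn to the sets

$$\Big\{(x,y)\in\{0,1\}^N\times\mathbb R^N:\ \sum_{j=1}^N y_j=b,\quad 0\le y_j\le w_jx_j\ \ \forall j\Big\}, \tag{2}$$

over which a nonnegative cost is minimized. Here too, an objective-dependent disjunction of polynomial size achieves $1+\epsilon$ for fixed $\epsilon$ [4].

**Theorem 1.2** *Theorem 1.1 also holds for the sets (2), where the terms are polyhedra in $(x,y)$-space.*

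### 1.0.3 Maximum knapsack

Section 4 concerns the sets

$$\Big\{x\in\{0,1\}^N:\ \sum_{j=1}^N w_jx_j\le b\Big\},\qquad 0<w_j\le b. \tag{3}$$

Van Vyve and Wolsey [18] asked for formulations of (3) with gap $1+\epsilon$ and size polynomial in $N$ and $1/\epsilon$. Bienstock [3] gave a disjunction that is polynomial for each fixed $\epsilon$; see also [15]. No disjunction meets the full requirement.

**Theorem 1.3** *There is a constant $\beta>0$ such that, for all large $N$, there is a set (3) for which every disjunction with gap at most $1+1/(2N)$ has size greater than $\exp(\beta N^{1/10})$.*

At the other end of the scale, the continuous relaxation of (3) has gap at most 2. Three terms chosen with knowledge of the objective reduce the ratio to 1.79 [4]. Without that knowledge, almost linearly many terms are needed, unless the terms are very large.

**Theorem 1.4** *(a) For each $0<\delta<1$ there is $\gamma>0$ with the following property. For all large $N$ there is a set (3) for which every disjunction with at most $N^{1-\delta}$ terms and size at most $N^{\gamma\ln N}$ has gap greater than $2-\delta$.*

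*(b) Every set (3) has a disjunction with $N+1$ terms, size $O(N^2)$ and gap at most $3/2$.*

Part (b) is a simple variant of the enumeration in [3] and [15]. It shows that the number of terms in (a) is nearly optimal. We make no such claim for the exponent $1/10$ in the other results.

### 1.1 Remarks on notation and standard tools

We write $[n]=\{1,\ldots,n\}$, $\chi^S$ for the incidence vector of $S$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Three known facts will be used.

**(F1)** (Talagrand's inequality; see [12, Corollary 4.10].) Let $u$ be uniform on $\{0,1\}^n$, let $\varphi:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, and let $\mu$ be a median of $\varphi(u)$. Then $\Pr(|\varphi(u)-\mu|\ge\lambda)\le4e^{-\lambda^2/4}$ for all $\lambda\ge0$.

**(F2)** (The level-1 inequality.) If a distribution on $\{0,1\}^n$ gives each point probability at most $e^\kappa2^{-n}$, then its mean is within distance $\sqrt{\kappa/2}$ of $\frac12\mathbf 1$. Indeed, writing the mean as $\frac12\mathbf 1+v$, Jensen's inequality gives

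$$e^{4\|v\|^2}\le \mathbb E\,e^{4v^T(u-\frac12\mathbf 1)}\le e^\kappa\prod_j\cosh(2v_j)\le e^{\kappa+2\|v\|^2}.$$

**(F3)** For affine functions $\psi_1,\ldots,\psi_A$ on a $k$-dimensional space, at most $(A+1)^k$ sets have the form $\{i:\psi_i(\tau)\ge0\}$. To see this, choose one point $\tau$ for each such set and add a small positive constant to every $\psi_i$. The points then lie in distinct open cells of an arrangement of at most $A$ hyperplanes, which has at most $\sum_{j\le k}\binom Aj\le(A+1)^k$ cells.

## 2 Minimum knapsack problem

We work with complemented variables, so the constraint has the form (3). To motivate the proof, consider a block with capacity $n/2$, with $n$ items of weight 1, and with one large item of weight $n/2-r$, where $r$ is much smaller than $n$. Branching on the large item gives two integral terms. On the other hand, Faenza and Sanità [10] showed for a similar block that one polyhedron containing both kinds of solutions needs many inequalities to be tight.

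We stack $L$ blocks at different scales. Branching on all the large items would take $2^L$ terms. With substantially fewer, some term contains many solutions of both kinds in one of the blocks, and we show that this term also contains a bad fractional point. This plan resembles the top-down method for depth-three circuits [11].

The difficulty is that "many" means an exponentially small fraction of unknown structure. For instance, these solutions may satisfy additional equations, and the bad point must then satisfy them too.

### 2.1 Polyhedra that contain many 0/1 points

The first lemma says that, apart from a subspace of low dimension, every inequality has substantial slack at one common point. The use of (F1) to control a projection follows [17].

**Lemma 2.1** *Let $t\ge3$, and let $U\subseteq\{0,1\}^n$ with $|U|\ge e^{-t}2^n$. Let $f_1,\ldots,f_m$, with $1\le m\le e^t$, be affine functions that are nonnegative on $U$, and let $a^i$ be the gradient of $f_i$. Then there are a subspace $W$ with $\dim W\le512t$ and a point $u^*\in\mathrm{conv}(U)$ such that*

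$$\|\Pi^\perp a^i\|\le200\sqrt t\;f_i(u^*),\qquad 1\le i\le m, \tag{4}$$

*where $\Pi$ and $\Pi^\perp$ denote the orthogonal projections onto $W$ and $W^\perp$.*

*Proof.* Let $\bar u$ and $C$ be the mean and covariance matrix of the uniform distribution on $U$. Let $W$ be spanned by the eigenvectors of $C$ with eigenvalue at most $1/32$, and put $k=\dim W$.

To bound $k$ we may assume $k\ge1024$. Let $\varphi(u)=\|\Pi(u-\bar u)\|$. The average of $\varphi^2$ over $U$ is at most $k/32$, so $\varphi\le\sqrt k/4$ on at least half of $U$.

Over the whole cube, $\mathbb E\varphi^2\ge k/4$. Integrating (F1) gives $\mathbb E(\varphi-\mu)^2\le16$, where $\mu$ is a median of $\varphi$ on the cube. Hence $\mu\ge\sqrt k/2-4\ge3\sqrt k/8$. Applying (F1) with $\lambda=\sqrt k/8$ yields

$$\tfrac12e^{-t}\le4e^{-k/256},$$

so $k\le256(t+\ln8)\le512t$.

Next, let $u^i$ maximize $f_i$ over $U$, and set

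$$u^*=\frac12\bar u+\frac1{2m}\sum_{i=1}^mu^i.$$

Fix $i$ and write $\sigma=f_i(u^*)$. Then $f_i(\bar u)\le2\sigma$, and $f_i\le2m\sigma$ on $U$. If $\sigma=0$, then $f_i$ vanishes on $U$ and $Ca^i=0$.

Otherwise, consider the distribution on $U$ that gives $u$ the probability

$$\frac{f_i(u)+\sigma}{(f_i(\bar u)+\sigma)\,|U|}\le\frac{2m+1}{|U|}\le e^{3t}2^{-n},$$

and let $\hat u$ be its mean. Then

$$Ca^i=\frac1{|U|}\sum_{u\in U}(f_i(u)+\sigma)(u-\bar u)=(f_i(\bar u)+\sigma)(\hat u-\bar u).$$

By (F2), $\|\hat u-\bar u\|\le\sqrt{3t/2}+\sqrt{t/2}\le2\sqrt t$. In both cases, therefore, $\|Ca^i\|\le6\sqrt t\,\sigma$. The definition of $W$ gives $\|\Pi^\perp a^i\|\le32\|Ca^i\|$, and (4) follows. ■

All our lower bounds rest on the next lemma. In the applications, $\xi^0$ is a choice of the other items that leaves room for only $r$ of the first $n$ items, while $\xi^1$ leaves room for many.

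**Lemma 2.2** *Let $t\ge3$ and $0<\eta<1$. Let $q,r,h,d$ be positive integers with $h\le d$ and $M:=r+d\le n$. Put $\omega=160000\,t\,d^2/\eta^2$, and assume*

$$\Big(\frac{e\,\omega M}{qn}\Big)^q\le e^{-3t}, \tag{5}$$

$$h\,(r/M)^q\ge513\,t(t+q)+\ln(M+1). \tag{6}$$

*Let $P\subseteq\mathbb R^n\times\mathbb R^{N-n}$ be defined by $m$ inequalities, $1\le m\le e^t$. Suppose that $\xi^0,\xi^1\in\mathbb R^{N-n}$ satisfy:*

*(a) $(\chi^Y,\xi^0)\in P$ for at least a fraction $e^{-t}$ of the $r$-element sets $Y\subseteq[n]$;*

*(b) $(u,\xi^1)\in P$ for at least a fraction $e^{-t}$ of the points $u\in\{0,1\}^n$.*

*Then there are a set $S\subseteq[n]$ with $M-h<|S|\le M$ and a vector $z\in\mathbb R^n$ such that*

$$\big(z,\ (1-\eta)\xi^0+\eta\xi^1\big)\in P\qquad\text{and}\qquad z_j\ge1-2\eta\quad\forall j\in S. \tag{7}$$

*Proof.* Write the inequalities as $f_i(x,\xi)\ge0$, and let $a^i$ be the gradient of $f_i$ with respect to $x$. Apply Lemma 2.1 to the functions $f_i(\cdot,\xi^1)$ and the set of points in (b). Put

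$$\sigma_i=f_i(u^*,\xi^1)\ge0,\qquad \tilde a^i=\Pi^\perp a^i.$$

*Step 1: each inequality has few significant coordinates.* Define

$$H_0=\Big\{j:\|\Pi\chi^{\{j\}}\|>\frac\eta{2d}\Big\},\qquad H_i=\Big\{j:|\tilde a^i_j|>\frac{\eta\sigma_i}{2d}\Big\}\quad(1\le i\le m).$$

For $i\ge1$, (4) gives $|H_i|\le\omega$; in particular $H_i$ is empty if $\sigma_i=0$. Also $|H_0|\le\omega$, because $\sum_j\|\Pi\chi^{\{j\}}\|^2=\dim W\le512t$.

*Step 2: restriction to $M$ coordinates.* Let $Z$ be a uniformly random $M$-element subset of $[n]$. For $0\le i\le m$, (5) gives

$$\Pr(|Z\cap H_i|\ge q)\le\binom{|H_i|}q\Big(\frac Mn\Big)^q\le e^{-3t}.$$

These events have total probability at most $(m+1)e^{-3t}\le\frac12e^{-t}$. By (a), the expected fraction of $r$-element sets $Y\subseteq Z$ with $(\chi^Y,\xi^0)\in P$ is at least $e^{-t}$. We can therefore fix $Z$ so that this fraction is at least $\frac12e^{-t}$ and

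$$|Z\cap H_i|\le q,\qquad 0\le i\le m. \tag{8}$$

Let $\mathcal R$ be the family of $d$-element sets $R\subseteq Z$ with $(\chi^{Z\setminus R},\xi^0)\in P$. Let $\nu$ be the distribution of a random subset of $Z$ that includes each element independently with probability $d/M$. Its most likely cardinality is $d$, so

$$\nu(\mathcal R)\ge\frac{e^{-t}}{2(M+1)}. \tag{9}$$

*Step 3: replacing the inequalities by local tests.* For $\tau\in W$ and $R\subseteq Z$, put

$$x(\tau,R)=\tau+\Pi^\perp\chi^{Z\setminus R}.$$

For $1\le i\le m$ and $J\subseteq Z\cap H_i$, define an affine function on $W$ by

$$\psi_{i,J}(\tau)=f_i(x(\tau,\emptyset),\xi^0)-\sum_{j\in J}\tilde a^i_j+\frac{\eta\sigma_i}2.$$

If $|R|\le d$, the definition of $H_i$ gives

$$\psi_{i,R\cap H_i}(\tau)-f_i(x(\tau,R),\xi^0)=\frac{\eta\sigma_i}2+\sum_{j\in R\setminus H_i}\tilde a^i_j\ \in\ [0,\eta\sigma_i]. \tag{10}$$

For $R\in\mathcal R$ let $\tau_R=\Pi\chi^{Z\setminus R}$. Then $x(\tau_R,R)=\chi^{Z\setminus R}$, and (10) implies

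$$\psi_{i,R\cap H_i}(\tau_R)\ge0,\qquad 1\le i\le m. \tag{11}$$

The *type* of $R\in\mathcal R$ consists of the two sets $R\cap H_0$ and $\{(i,J):\psi_{i,J}(\tau_R)\ge0\}$. By (8) and (F3), the number of types is at most

$$2^q(m2^q+1)^{\dim W}\le2^qe^{512t(t+q)}.$$

Hence, by (9), the members of some type have $\nu$-measure greater than $e^{-513t(t+q)}/(M+1)$. Fix a member $R_0$ of that type, and put $\tau_0=\tau_{R_0}$.

Call a set $R\subseteq Z$, of any cardinality, *admissible* if it passes the following tests:

- test 0: $R\cap H_0=R_0\cap H_0$;
- test $i$, for $1\le i\le m$: $\psi_{i,R\cap H_i}(\tau_0)\ge0$.

By (11), every member of the chosen type is admissible. Using (6), we obtain

$$\nu(\text{admissible sets})>\exp\big(-h(r/M)^q\big). \tag{12}$$

*Step 4: some admissible set has fewer than $h$ elements.* Suppose not. We expose a random set $R$ with distribution $\nu$ in $h$ rounds, in the manner of arguments for CNF formulas with short clauses (compare [13]). Let $R'$ be the set of elements found so far to lie in $R$; initially $R'=\emptyset$.

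At the start of a round $|R'|<h$, so $R'$ fails some test. Let $i$ be the first such test. Examine the unexamined elements of $Z\cap H_i$ one at a time. As soon as one is found to lie in $R$, add it to $R'$ and end the round.

If no such element is found, stop. In that case $R\cap H_i=R'\cap H_i$, so $R$ also fails test $i$. By (8), each round stops the process with conditional probability at least $(r/M)^q$. An admissible $R$ survives all $h$ rounds, so

$$\nu(\text{admissible sets})\le\big(1-(r/M)^q\big)^h.$$

This contradicts (12).

*Step 5: the point $z$.* Let $R$ be admissible with $|R|<h\le d$, and set

$$S=Z\setminus R,\qquad \hat x=x(\tau_0,R),\qquad z=(1-\eta)\hat x+\eta u^*.$$

Test $i$ and (10) give $f_i(\hat x,\xi^0)\ge-\eta\sigma_i$. Thus

$$f_i\big(z,(1-\eta)\xi^0+\eta\xi^1\big)\ge-(1-\eta)\eta\sigma_i+\eta\sigma_i\ge0,$$

which proves the first part of (7).

Finally, $\hat x-\chi^S=\Pi(\chi^R-\chi^{R_0})$. The sets $R$ and $R_0$ differ in at most $2d$ elements, and by test 0 none of these is in $H_0$. Hence $\|\hat x-\chi^S\|\le\eta$. Since $u^*\ge0$, we get $z_j\ge(1-\eta)^2\ge1-2\eta$ for $j\in S$. ■

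### 2.2 Proof of Theorem 1.1

We prove a slightly stronger statement, in which only the solutions that fill the knapsack exactly have to be covered. Let $\alpha=10^{-16}$; we have not optimized the constants.

**Lemma 2.3** *Let $s\ge N\ge2$ be integers with $\rho:=\alpha\sqrt N/(\ln s)^5>1$. There are positive integers $w_1,\ldots,w_N,b$, with $w_j\le\min\{b,\ w^T\mathbf 1-b\}$ for all $j$, that have the following property. For every disjunction of size at most $s$ for $\{x\in\{0,1\}^N:w^Tx=b\}$, there are a point $\bar x$ in one of its terms and a vector $c\in[0,1]^N$ such that*

$$c^T(\mathbf 1-x)\ge1\qquad\forall x\in\{0,1\}^N\text{ with }w^Tx\le b, \tag{13}$$

$$c^T(\mathbf 1-\bar x)\le1/\rho. \tag{14}$$

*Proof.* *Parameters.* Put $t=\lceil8\ln s\rceil$ and $L=t+1$, and let $n$ be the largest even integer with $L(n+1)\le N$. Set

$$q=3t,\quad h=10^4t^2,\quad d=2h,\quad M=qd,\quad r=M-d,\quad \eta=\frac1{13t\rho}.$$

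Since $6\le t\le10\ln s$, the definition of $\rho$ gives $N\ge10^{22}t^{10}\rho^2$. Hence

$$n\ge\frac N{2t}\ge\frac{10^{19}t^7}{\eta^2},$$

and in particular $M<n/2$. It follows that

$$\frac{e\,\omega M}{qn}=\frac{e\cdot1.28\cdot10^{18}\,t^7}{\eta^2n}<\frac1e,$$

so (5) holds. Condition (6) holds because

$$h(r/M)^q=h(1-1/q)^q\ge2500t^2\ge2052t^2+\ln(M+1).$$

We also record that

$$s\le2^t\qquad\text{and}\qquad(e/2)^t\ge s^2\ge2(n+1). \tag{15}$$

*The knapsack.* For $1\le\ell\le L$ let $B_\ell=(2n)^{L-\ell}$. Block $\ell$ consists of $n$ *small* items of weight $B_\ell$ and one *large* item of weight $(n/2-r)B_\ell$. The remaining items, fewer than $2L$ in number, have weight 1. The capacity is $b=\frac n2\sum_\ell B_\ell$. The stated bounds on $w_j$ are immediate.

Choose a random 0/1 vector $x$ as follows. Independently, each block takes one of two states, each with probability $1/2$:

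- *open*: take a uniformly random set of $n/2$ small items;
- *closed*: take the large item and a uniformly random set of $r$ small items.

No other items are taken. Block $\ell$ contributes $\frac n2B_\ell$ in either state, so $w^Tx=b$. By (15), some term $P$ has $\Pr(x\in P)\ge2^{-t}$.

*Choosing a block.* We claim that there are an index $\ell$ and an outcome $\pi$ of blocks $1,\ldots,\ell-1$ such that, for both states of block $\ell$,

$$\Pr(x\in P\mid\pi,\ \text{state of block }\ell)\ge2^{-t-1}. \tag{16}$$

Otherwise, for every $\ell$ and $\pi$, mark one state for which (16) fails. The probability that $x$ never takes a marked state is $2^{-L}$. Partition the complementary event according to the first block in a marked state and the outcome of the preceding blocks. On each part, $x\in P$ has conditional probability less than $2^{-t-1}$. Hence $\Pr(x\in P)<2^{-L}+2^{-t-1}=2^{-t}$, a contradiction.

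Fix $\ell$ and $\pi$ as in (16), and regard the small items of block $\ell$ as the first $n$ coordinates. For each state of block $\ell$ separately, averaging lets us fix the outcome of the later blocks so that (16) still holds. This specifies the other $N-n$ coordinates, giving a vector $\xi^0$ for the closed state and a vector $\xi^1$ for the open state. Both agree with $\pi$.

By (15) and the bound $\binom n{n/2}\ge2^n/(n+1)$, hypotheses (a) and (b) of Lemma 2.2 hold. Let $S$ and $\bar x\in P$ be the set and the point that it provides. Then $\Delta:=|S|-r>d-h=h$.

*The objective.* Let $D$ consist of the items taken in $\pi$ together with the large item of block $\ell$. Put $c_j=1$ on $D$, $c_j=1/\Delta$ on $S$, and $c_j=0$ elsewhere. The capacity left by $D$ is

$$rB_\ell+\frac n2\sum_{k>\ell}B_k<(r+1)B_\ell.$$

So a feasible solution omits either an item of $D$ or at least $\Delta$ items of $S$. This proves (13), which is a knapsack-cover inequality [5].

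The point $\bar x$ equals 1 on the items taken in $\pi$, equals $1-\eta$ on the large item of block $\ell$, and is at least $1-2\eta$ on $S$. Therefore

$$c^T(\mathbf 1-\bar x)\le\eta+2\eta\,\frac Mh=(1+12t)\eta\le\frac1\rho.\qquad■$$

Theorem 1.1 is trivial when $\rho\le1$. Otherwise, take the weights of Lemma 2.3 and the right-hand side $w^T\mathbf 1-b$ in (1). The map $x\mapsto\mathbf 1-x$ turns any disjunction of size at most $s$ for this set into one to which the lemma applies. By (13), $v^Z(c)\ge1$. By (14), some term contains a point of cost at most $1/\rho$. Hence the gap is at least $\rho$. ■

**Remarks on the construction:**

(a) *Two nested disjunctions describe the same set exactly.* Count the leftover items as part of block $L$. The weight taken from block $\ell$, in units of $B_\ell$, is then less than $2n$, so these numbers are the base-$2n$ digits of $w^Tx$. Thus $w^Tx\le b$ holds exactly when the digit vector is lexicographically at most $(n/2,\ldots,n/2)$.

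The feasible set is consequently a union of $L+1$ products over the blocks. In each factor the digit is equal to $n/2$, less than $n/2$, or unrestricted. Fixing the large item reduces such a factor to a cardinality constraint, whose relaxation is integral. Applying Balas' theorem to each factor, and then to the union, gives an exact extended formulation of size $O(LN)=O(N^2)$.

(b) *A few auxiliary variables do not help.* Suppose each term may use $k$ auxiliary variables of its own. The extreme rays of its projection cone have at most $k+1$ nonzero entries and are determined by their supports. A term with $m$ inequalities therefore projects to one with at most $(m+1)^{k+1}$ inequalities (compare [7]). So Theorem 1.1 remains true for such disjunctions, with $\ln s$ replaced by $(k+1)\ln(2s)$.

## 3 Single-node, fixed-charge sets

We now prove Theorem 1.2. Again we may assume $\rho>1$. Take the weights of Lemma 2.3 as the arc capacities in (2), with demand $b'=w^T\mathbf 1-b$.

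Consider a disjunction of size at most $s$ for this set, and substitute $y_j=w_jx_j$ in every term. Each $x\in\{0,1\}^N$ with $w^Tx=b'$ becomes a feasible point of (2) under this substitution. The resulting polyhedra in $x$-space therefore cover all such $x$, and the size has not grown.

After complementing, Lemma 2.3 provides $c$ and $\bar x$. Use $c$ as the vector of fixed charges, with zero flow costs. Every feasible point of (2) has $w^Tx\ge b'$, so it costs at least 1 by (13). On the other hand, the point with $x=\mathbf 1-\bar x$ and $y_j=w_jx_j$ lies in one of the original terms, and costs at most $1/\rho$ by (14). ■

## 4 Maximum knapsack

We first deduce Theorem 1.3 from Lemma 2.3. We then apply Lemma 2.2 with different parameters to prove Theorem 1.4(a), and finish with part (b).

### 4.1 Gaps close to 1

Let $\beta=(\alpha/2)^{1/5}$ and $s=\lfloor\exp(\beta N^{1/10})\rfloor$. For large $N$ we have $s\ge N$, and Lemma 2.3 applies with $\rho\ge2$. Consider its set $\{x\in\{0,1\}^N:w^Tx\le b\}$ and any disjunction for it of size at most $s$.

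Take $c$ and $\bar x$ from the lemma, and write $\Gamma=c^T\mathbf 1\le N$. By (13), $v^Z(c)\le\Gamma-1$. By (14),

$$c^T\bar x\ge\Gamma-\frac12>\Big(1+\frac1{2N}\Big)(\Gamma-1).$$

The gap thus exceeds $1+1/(2N)$, which proves Theorem 1.3. ■

### 4.2 Gaps close to 2

Fix $0<\delta<1$, let $N$ be large, and set

$$K=\lceil5/\delta\rceil,\qquad n=\lfloor N^\delta/4\rfloor,\qquad L=\lfloor N^{1-\delta}\rfloor+1.$$

Then $L(n+1)\le N$. In Lemma 2.2 we use

$$\eta=\frac1K,\quad r=h=\lfloor n^{1/4}\rfloor,\quad d=(K-1)r,\quad q=\Big\lfloor\frac{\ln n}{8\ln K}\Big\rfloor,\quad t=\frac{q\ln n}{24}.$$

Thus $M=Kr$ and $t=\Theta(\ln^2N)$, with constants depending on $\delta$.

For large $N$ we have $e\omega M/(qn)=O(t\,n^{-1/4})\le n^{-1/8}$, which gives (5). The left side of (6) is $rK^{-q}=\Omega(n^{1/8})$ and its right side is $O(\ln^4N)$, so (6) holds as well. Choose $\gamma=\gamma(\delta)>0$ so that $e^t\ge N^{\gamma\ln N}\ge N$ for all large $N$.

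Let $B_\ell=(n+1)^{\ell-1}$ and $b=2(r+1)B_L$. For $1\le\ell\le L$, block $\ell$ has $n$ small items of weight $B_\ell$ and one large item of weight $b+1-(r+1)B_\ell$. Any remaining items have weight 1. A feasible solution containing the large item of block $\ell$ has at most $r$ small items of that block.

Define a random solution $x^\ell$ by taking

- the large item of block $\ell$,
- a uniformly random set of $r$ small items of block $\ell$, and
- each small item of blocks $1,\ldots,\ell-1$ independently with probability $1/2$.

The small items of the earlier blocks have total weight $B_\ell-1$, so $x^\ell$ is always feasible.

Consider a disjunction with at most $N^{1-\delta}$ terms and size at most $N^{\gamma\ln N}$. For each $\ell$, choose a term that contains $x^\ell$ with probability at least $1/N\ge e^{-t}$. There are fewer than $L$ terms, so one term $P$ is chosen for two indices $\ell<\ell'$.

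Regard the small items of block $\ell$ as the first $n$ coordinates. On these coordinates, $x^\ell$ is a uniformly random $r$-element set and $x^{\ell'}$ is a uniformly random 0/1 vector. In each case they are independent of the other coordinates. By averaging, we can fix the other coordinates of $x^\ell$ and $x^{\ell'}$ at values $\xi^0$ and $\xi^1$ that satisfy hypotheses (a) and (b) of Lemma 2.2.

We obtain a set $S$ with $|S|>(K-1)r$ and a point $\bar x\in P$. This point is at least $1-2\eta$ on $S$ and equals $1-\eta$ on the large item of block $\ell$.

Give profit $|S|$ to that large item, profit 1 to each item of $S$, and profit 0 to all others. Then

$$v^Z(c)\le|S|+r\le\frac K{K-1}|S|,\qquad c^T\bar x\ge\Big(2-\frac3K\Big)|S|.$$

The gap is therefore at least $(2-3/K)(1-1/K)>2-5/K\ge2-\delta$. This proves Theorem 1.4(a). ■

### 4.3 A disjunction with linearly many terms

Assume $w_1\ge\cdots\ge w_N$. Let $P^0=\{0\}$, and for $1\le k\le N$ let $P^k$ be the set of $x\in[0,1]^N$ satisfying

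$$w^Tx\le b,\qquad x_1=\cdots=x_{k-1}=0,\qquad x_k=1,$$

$$x_j=0\quad\forall j>k\text{ with }w_j+w_k>b.$$

Every nonzero feasible solution lies in the term indexed by its first item. So this is a disjunction with $N+1$ terms and size $O(N^2)$.

Let $c\ge0$, and let $\bar x$ be a vertex of $P^k$. If $\bar x$ is integral, then $c^T\bar x\le v^Z(c)$. Otherwise it has exactly one fractional coordinate, say $j>k$. Let $I$ be the set of indices other than $k$ at which $\bar x$ equals 1.

The set $I\cup\{k\}$ is feasible. So is $I\cup\{j\}$, because $w_j\le w_k$, and so is $\{j,k\}$, by the definition of $P^k$. These three sets cover each element of $I\cup\{j,k\}$ twice. Hence

$$2\,c^T\bar x\le2\sum_{i\in I\cup\{j,k\}}c_i\le3\,v^Z(c),$$

which proves Theorem 1.4(b). ■

## References

[1] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Applied Mathematics* **89** (1998), 3–44.

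[2] A. Bazzi, S. Fiorini, S. Huang and O. Svensson, Small extended formulation for knapsack cover inequalities from monotone circuits, *Theory of Computing* **14**(14) (2018), 1–29.

[3] D. Bienstock, Approximate formulations for 0-1 knapsack sets, *Operations Research Letters* **36** (2008), 317–320.

[4] D. Bienstock and B. McClosky, Tightening simple mixed-integer sets with guaranteed bounds, *Mathematical Programming* **133** (2012), 337–363.

[5] R.D. Carr, L.K. Fleischer, V.J. Leung and C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, *Proc. SODA 2000*, 106–115.

[6] A. Cevallos, S. Weltge and R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, arXiv:1712.02176 (2017).

[7] M. Conforti, M. Di Summa and Y. Faenza, Balas formulation for the union of polytopes is optimal, arXiv:1711.00891 (2017).

[8] G. Cornuéjols and Y. Dubey, Branch-and-bound versus lift-and-project relaxations in combinatorial optimization, arXiv:2311.00185 (2023).

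[9] Y. Faenza, Bounded pitch inequalities for min knapsack: approximate separation and integrality gaps, slides, BIRS workshop 18w5088 (2018).

[10] Y. Faenza and L. Sanità, On the existence of compact ε-approximated formulations for knapsack in the original space, *Operations Research Letters* **43** (2015), 339–342.

[11] J. Håstad, S. Jukna and P. Pudlák, Top-down lower bounds for depth-three circuits, *Computational Complexity* **5** (1995), 99–112.

[12] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society (2001).

[13] R. Paturi, P. Pudlák and F. Zane, Satisfiability coding lemma, *Proc. FOCS 1997*, 566–574.

[14] S. Pokutta and M. Van Vyve, A note on the extension complexity of the knapsack polytope, *Operations Research Letters* **41** (2013), 347–350.

[15] D. Pritchard, An LP with integrality gap 1+ε for multidimensional knapsack, arXiv:1005.3324 (2010).

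[16] J. Schade, M. Sinha and S. Weltge, Lower bounds on the complexity of mixed-integer programs for stable set and knapsack, arXiv:2308.16711 (2023).

[17] T. Tao and V. Vu, On random ±1 matrices: singularity and determinant, *Random Structures and Algorithms* **28** (2006), 1–23.

[18] M. Van Vyve and L.A. Wolsey, Approximate extended formulations, *Mathematical Programming* **105** (2006), 501–522.

[19] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).
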